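# The Limits of Ensembling in a Dynamical Model of Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A compute-optimal scaling law describes the best single model that a budget can buy. We determine how far it can be improved by dividing the budget among several models. We work in the random feature model of Bordelon, Atanasov and Pehlevan, with independently initialized members combined by fixed convex weights. In the mean field theory of gradient flow on unlimited data, we prove that no ensemble has less than half the compute-optimal excess loss. This holds for every trace class spectrum, target and budget, and for any number of members of any widths and training times. The factor one half is sharp. Identical members never help, but a wide model trained briefly and a narrow model trained for long can together approach the bound. For power laws with spectral exponent $b>1$ and task exponent $a>b+1$, ensembles improve the prefactor of the mean field scaling law exactly when $2^{(a-1)/b}<a$. On a reused noisy dataset there is no universal bound: $E$ models can beat every single model, of any width and stopping time, by a factor arbitrarily close to $E$.

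## 1 Introduction

The loss of a neural network falls predictably with its size and training time, and balancing the two under a fixed budget gives the compute-optimal frontier (Kaplan et al., 2020; Hoffmann et al., 2022). Bordelon, Atanasov and Pehlevan (2024), henceforth BAP, derived such a frontier for a random feature model using dynamical mean field theory (DMFT). They also argued that compute is better spent on width than on an ensemble, since width reduces bias as well as variance. Their argument leaves three questions.

**Does Width Always Beat Copies?** BAP compare one model with $E$ narrower copies under an unverified monotonicity condition on the bias and variance.

**What If the Members Differ?** In a dynamical model, members can differ in training time as well as width. A short, wide run is limited by time, while a long, narrow run is limited by its initialization. Their errors may be nearly orthogonal.

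**Does Data Reuse Change the Answer?** Experiments favor width when data is plentiful (Vyas et al., 2023), and can favor ensembles when data is repeated (Kim et al., 2025).

We prove the following for convex ensembles of independently initialized members. The first four results concern the DMFT of gradient flow on unlimited data.

1. An ensemble of identical members never beats one model of the same total width and training time.
2. No ensemble lowers the compute-optimal loss by more than a factor of two. In particular, none changes a scaling exponent.
3. Two members can approach the factor of two.
4. For power law tasks with $a>b+1$, we find exactly when the frontier can be beaten asymptotically.
5. In the finite Gaussian model with a reused noisy dataset, the possible gain is unbounded.

### 1.1 Related Works

The closest result is the no-free-lunch theorem of Ruben et al. (2025), which extends Simon et al. (2023). Using deterministic equivalents, they show that splitting a fixed number of features evenly among ridge regressors cannot help when the ridge is optimal. Dern et al. (2024) reach related conclusions for overparameterized ensembles, and Ruben and Pehlevan (2023) study members of unequal size. These works treat fully trained models, so training time is not part of the budget. Yang, Miao and Bordelon (2026) extend the DMFT of BAP to multi-epoch training and allocate compute between time and the number of identical members.

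In statistics, Peng and Yang (2022) compare model averaging with model selection. Cui and Yang (2026, Proposition 2) show that averaging nested least squares fits on a fixed design can at most halve the risk of the best one. Our constant has the same geometric origin, an average of two orthogonal errors. However, our members are not nested, their biases need not be ordered, and their competitor receives their combined budget. Handling these differences requires the two width inequalities of Section 3. Our finite data example uses the covariance of nested least squares fits, whose high-dimensional limit appears in Chen, Jiang and Zhang (2026).

The single-model exponent $(a-1)/a$ in Theorem 3 is known from Phase II of Paquette et al. (2024). The comparison with ensembles is the new part of that theorem.

## 2 Setup of the Model

**Teacher and Student.** The base features have covariance $\Lambda=\mathrm{diag}(\lambda_k)$, with $\lambda_k>0$ and $\sum_k\lambda_k<\infty$. The target has weights $w^\star_k$. We set $u_k=\sqrt{\lambda_k}\,w_k^\star$ and assume $0<\sum_k u_k^2<\infty$. A student of width $N$ sees the features through a matrix $A$ with $N$ rows and independent standard Gaussian entries. Its kernel is $K=\Lambda^{1/2}A^\top A\Lambda^{1/2}/N$.

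**Training.** Except in Theorem 4, we use gradient flow from zero on the population square loss. This is the regime in which BAP study compute optimality. The residual at time $t$ is $e^{-tK}u$, and the loss is its expected squared norm. Irreducible label noise is always subtracted.

By sign symmetry $\mathbb E\,e^{-tK}$ is diagonal. Its entries are the transfer functions $H_k(t;N)$, and

$$\mathcal L(N,t)=\sum_k u_k^2H_k(2t;N),\qquad \mathcal L_\star(C)=\inf_{Nt\le C}\mathcal L(N,t).$$

At infinite width the loss is $\mathcal L_\infty(t)=\sum_k u_k^2e^{-2\lambda_kt}$.

**Ensembles.** An ensemble has finitely many members, with independent projections, widths $N_e$ and training times $t_e\ge0$. Their predictions are averaged with deterministic weights $p_e\geq0$ that sum to one. Its compute is $\sum_eN_et_e$. Writing $h_{ek}=H_k(t_e;N_e)$ and $y_{ek}=H_k(2t_e;N_e)$, its loss is

$$\mathcal L_{\rm ens}=\sum_ku_k^2\Big[\sum_{e\ne e'}p_ep_{e'}h_{ek}h_{e'k}+\sum_ep_e^2y_{ek}\Big].\tag{1}$$

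Let $\mathcal L^{\rm ens}_\star(C)$ be the infimum of (1) over ensembles of compute at most $C$.

## 3 DMFT for Ensembles

Put $\theta=1/N$ and let hats denote Laplace transforms in time. With $z=i\omega$ and $\kappa=z/\mathcal R_3$, the response equations of BAP at infinite data become

$$\frac z\kappa+\theta\sum_j\frac{\lambda_j}{\kappa+\lambda_j}=1,\qquad \hat H_k(z)=\frac{\kappa}{z(\kappa+\lambda_k)}.\tag{2}$$

For $z>0$ the first equation has a unique positive root $\kappa(z)$. In Lemma 1 and Theorems 1–3, $H_k$ is defined by (2), and $N$ is any positive real number. For finite spectra, Appendix C.2 shows that the resulting losses and the frontier $\mathcal L_\star$ are limits of those of finite Gaussian models.

Our main tool bounds the error of a mode after the model is widened.

**Lemma 1 (Width inequalities).** *Fix a mode $k$, a time $t>0$ and $q\in(0,1]$. Let*

$$h=H_k(t;N),\quad y=H_k(2t;N),\quad y^*=H_k(2t;N/q),\quad y^\infty=e^{-2\lambda_kt}.$$

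*Then, with $\mathrm{od}(x)=x/(1-x)$,*

$$y^*-h^2\le q\,(y-h^2),\tag{3}$$

$$\mathrm{od}(y^*)-\mathrm{od}(y^\infty)\le q\,[\mathrm{od}(y)-\mathrm{od}(y^\infty)].\tag{4}$$

Inequality (3) says that widening is at least as good as averaging copies. Inequality (4) says that, measured in odds, the finite width correction decays at least as fast as $1/N$ at every width and time. Both are proved in Appendix A.

## 4 Results

**Copies Never Help.** For $E$ members of width $N$ and time $t$, we have $\sum_ep_e^2\ge1/E$ and $y\ge h^2$. Substituting (3) with $q=1/E$ into (1) gives

$$\mathcal L_{\rm ens}\ge\mathcal L(EN,t).$$

BAP obtain this when the bias and $N$ times the variance both decrease in $N$. That condition can fail. For one mode with $u_1=1$ and $N<1$, the second quantity tends to $N^2(1-N)$ as $t\to\infty$. The conclusion holds regardless.

**Ensembling Can at Most Halve the Loss.** Our main result allows arbitrary members.

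**Theorem 1.** *In the DMFT (2), for every spectrum and target as in Section 2 and every $C>0$,*

$$\mathcal L_\star^{\rm ens}(C)\ge\tfrac12\,\mathcal L_\star(C).$$

The proof, in Appendix B, compares each member with the same model widened to use the whole budget. A member whose bias is much smaller than the frontier loss must have a large remaining error, since otherwise its widened version would beat the frontier.

**The Factor of Two Is Sharp.**

**Theorem 2.** *For every $\epsilon>0$ there are a task with two distinct eigenvalues, a budget $C$, and an equally weighted two-member ensemble of compute $C$ with*

$$\mathcal L_{\rm ens}\le(\tfrac12+\epsilon)\,\mathcal L_\star(C).$$

*Such examples exist both in the DMFT and among finite Gaussian models trained on the population loss.*

The task has a large fast component and a small slow one (Appendix C). The wide member learns the fast component accurately at almost no cost, and leaves the slow one untouched. The narrow member learns both, but makes a random error of the same size as the slow component.

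**A Phase Boundary for Power Laws.** Theorem 1 shows that ensembling preserves the exponent of every power law task. For easy tasks we can decide whether it improves the prefactor (Appendix D).

**Theorem 3.** *Let $\lambda_k=k^{-b}$ and $u_k^2=k^{-a}$, with $b>1$ and $a>b+1$. In the DMFT, as $C\to\infty$, we have $\mathcal L_\star(C)\sim c\,C^{-(a-1)/a}$ for some $c>0$. Moreover:*

1. *If $2^{(a-1)/b}<a$, then $\limsup \mathcal L^{\rm ens}_\star(C)/\mathcal L_\star(C)<1$, and two members suffice.*
2. *If $2^{(a-1)/b}\ge a$, then $\mathcal L^{\rm ens}_\star(C)/\mathcal L_\star(C)\to1$.*

The first region is nonempty for every $b>1$. For $b=2$ it is $3<a<a_c$, with $a_c\approx6.32$. A single model is therefore not always compute optimal, even within the power law family of BAP.

**Data Reuse Removes the Bound.** Now train every model by gradient flow on one shared set of $P$ samples, with Gaussian features and Gaussian label noise. Losses are averaged over the data and the projections. No mean field approximation is made.

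**Theorem 4.** *For every integer $E\geq2$ and every $\epsilon>0$ there are a finite-dimensional task, a noise level and a sample size with the following property. An equally weighted ensemble of $E$ models, of different widths and a common finite training time, satisfies*

$$\mathcal L_{\rm ens}\le\Big(\frac1E+\epsilon\Big)\inf_{N\in\mathbb N,\ t\ge0}\mathcal L(N,t).$$

The single model here has no compute limit. The construction uses a rapidly decaying spectrum (Appendix E).

## 5 Conclusion

In the DMFT of gradient flow on unlimited data, the single-model frontier is optimal among convex ensembles up to a sharp factor of two. Any gain requires members that differ in width or training time. With reused data, the factor can be arbitrarily large.

The examples in Theorems 2 and 4 are extremal, and we do not claim that typical tasks come close to them. For power laws with $a\le b+1$, we know only that the gain lies between one and two. We have not treated SGD noise, correlated members or feature learning.

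## A Derivation of the Width Inequalities

### A.1 Structure of the Transfer Functions

Fix the spectrum and $\theta$. For any $\lambda>0$, let $H$ have transform $\kappa/[z(\kappa+\lambda)]$.

We use standard facts from Schilling et al. (2012, Chapters 5 and 7). Complete Bernstein functions form a convex cone closed under composition and pointwise limits. If $\phi\ne0$ is one, then so is $z/\phi$, and $1/\phi$ is a Stieltjes function. Each is the Laplace exponent of a possibly killed subordinator.

**Dependence on time.** The iterates $\kappa_0=z$ and $\kappa_{n+1}=z+\theta\sum_j\lambda_j\kappa_n/(\kappa_n+\lambda_j)$ increase to $\kappa$. Thus $\kappa$ is a complete Bernstein function, and $\hat H=1/(z+\lambda z/\kappa)$ is a Stieltjes function. Since $0\le\kappa-z\le\theta\sum_j\lambda_j$, we have $z\hat H\to1$ and $z(1-z\hat H)\to\lambda$ as $z\to\infty$. Therefore

$$H(t)=\int e^{-xt}\rho(dx)$$

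for a probability measure $\rho$ on $[0,\infty)$ with mean $\lambda$. For $t>0$ this gives

$$e^{-\lambda t}\le H(t)<1,\qquad H(t)^2\le H(2t)\le H(t).$$

The function $f=-H'$ is positive, decreasing and log-convex, with $f(0)=\lambda$ and $\hat f=\lambda/(\kappa+\lambda)$.

**Dependence on the eigenvalue.** We use the standard inverse subordinator construction. Let $S$ have Laplace exponent $\kappa$, and let $I_t=\inf\{x:S_x>t\}$. This is continuous in $t$, since $S$ has unit drift. At an independent exponential time of rate $z$, the variable $I$ is exponential with rate $\kappa(z)$. Comparing transforms gives $H(t)=\mathbb E e^{-\lambda I_t}$. With Jensen's inequality,

$$H(t)\text{ is nonincreasing in }\lambda,\qquad H(t)^{1/\lambda}\text{ is nondecreasing in }\lambda.\tag{5}$$

**Convolution identities.** Define $m(t)=\theta\sum_j\lambda_jH_j(t)$. It is bounded, positive and decreasing, and (2) gives $\hat m=\kappa/z-1$. Let $F=1-H$ and $f_0(t)=\lambda e^{-\lambda t}$. Then

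$$\lambda H=f+m*f,\qquad \lambda(H-e^{-\lambda t})=m*f*f_0,\tag{6}$$

$$G(t):=\theta\,\partial_\theta H(t)=\int_0^tm(t-s)\,s f(s)\,ds,\qquad -\lambda\,\partial_\lambda H=F-f*F,\tag{7}$$

$$H(t+t')-H(t)H(t')=\frac1\lambda\int_0^t\!\!\int_0^{t'}f(s)f(s')\,m(t+t'-s-s')\,ds'\,ds.\tag{8}$$

Each identity is checked by taking transforms. Those in (6) are immediate.

For (7), differentiating (2) gives $\theta\partial_\theta\kappa=(\kappa-z)\partial_z\kappa$. Since $\hat H=(1-\hat f)/z$, we get $\theta\partial_\theta\hat H=-\hat m\,\partial_z\hat f$. Also $-\lambda\partial_\lambda\hat H=\hat f(1-\hat f)/z$. To justify the derivatives in the time domain, integrate these relations in the parameter and invert. The integrands are continuous in the parameter because $\rho$ is weakly continuous.

For (8), the double transform of a function $\psi(t+t')$ is $[\hat\psi(z)-\hat\psi(z')]/(z'-z)$. With $R=z/\kappa$, both sides transform to $\lambda\hat H(z)\hat H(z')[R(z')-R(z)]/(z'-z)$.

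Finally, using $m*f\ge mF$ in (6) and $f*F\le F^2$ in (7), we obtain

$$\lambda\,\mathrm{od}(H(t))\ge m(t),\qquad \lambda\,\mathrm{od}(H(t))\text{ is nonincreasing in }\lambda.\tag{9}$$

### A.2 A Doubling Inequality

Write $h=H(t)$ and $y=H(2t)$. Log-convexity gives $f(s)f(s')\le\lambda f(s+s')$, so (8) implies

$$y-h^2\le\int_0^{2t}m(2t-r)f(r)\min(r,2t-r)\,dr.$$

Subtracting this from the formula for $G(2t)$ gives

$$G(2t)-(y-h^2)\ge2\int_0^tm(t-s)\,s\,f(t+s)\,ds.$$

Both $s\,m(t-s)$ and $f(t+s)/f(s)$ are nondecreasing in $s$. Apply Chebyshev's association inequality under the probability density $f(s)/(1-h)$ on $[0,t]$. The result is

$$G(2t)\ge y-h^2+2\,G(t)\,\frac{h-y}{1-h}.\tag{10}$$

### A.3 Proof of Lemma 1

**Proof of (3).** Since $G\ge0$, the function $H$ is nondecreasing in $\theta$. Use subscripts for the inverse width. For $\vartheta\le\theta$, (10) gives

$$\vartheta\,\partial_\vartheta y_\vartheta\ge y_\vartheta-h_\vartheta^2\ge y_\vartheta-h_\theta^2.$$

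Hence $(y_\vartheta-h_\theta^2)/\vartheta$ is nondecreasing on $(0,\theta]$. Comparing $\vartheta=q\theta$ with $\vartheta=\theta$ proves (3).

**Proof of (4).** Put $\beta=e^{-\lambda t}$ and

$$\Delta(t)=\frac{G(t)}{1-h}-\frac{h-\beta}{1-\beta}.$$

Expanding both sides verifies the identity

$$y-h^2+\frac{2(h-\beta)(h-y)}{1-\beta}-\frac{(y-\beta^2)(1-y)}{1-\beta^2}=\frac{[(1+\beta)h-\beta-y]^2}{1-\beta^2}.$$

Together with (10), it gives $(1-y)\Delta(2t)\ge2(h-y)\Delta(t)$. Since $H$ is decreasing and convex, $0\le2(h-y)\le1-y$. Thus $\Delta(2t)\ge\min(\Delta(t),0)$, and by iteration

$$\Delta(t)\ge\min(\Delta(2^{-n}t),0)\quad\text{for all }n.$$

As $s\downarrow0$ we have $H(s)=1-\lambda s+o(s)$ and $G(s)\ge0$, so $\liminf\Delta(s)\ge0$. Therefore $\Delta\ge0$ at all times. Dividing by $1-h$, this reads

$$\theta\,\partial_\theta\,\mathrm{od}(h)\ge\mathrm{od}(h)-\mathrm{od}(\beta).$$

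So $[\mathrm{od}(h)-\mathrm{od}(\beta)]/\theta$ is nondecreasing in $\theta$. Applying this at time $2t$ proves (4). ∎

## B Lower Bound for All Ensembles

We prove Theorem 1. Write $\langle x,x'\rangle=\sum_ku_k^2x_kx_k'$. For any numbers $0\le\tilde h_{ek}\le h_{ek}$, equation (1) gives

$$\mathcal L_{\rm ens}\ge\Big\|\sum_ep_e\tilde h_e\Big\|^2+\sum_ep_e^2S_e,\qquad S_e=\sum_ku_k^2(y_{ek}-\tilde h_{ek}^2)\ge0.\tag{11}$$

Let $\ell=\mathcal L_\star(C)$, which we may assume is positive. Let $q_e=N_et_e/C$, so that $\sum_eq_e\le1$. The function $\mathcal L_\infty$ decreases continuously from $\sum_ku_k^2\ge\ell$ to zero. Choose $t_0$ with $\mathcal L_\infty(t_0)=\ell$, and define

$$\beta_k=e^{-\lambda_kt_0},\qquad\tilde h_{ek}=\min(h_{ek},\beta_k),\qquad\langle\tilde h_e,\beta\rangle=(1-\varepsilon_e)\,\ell.$$

Then $\|\beta\|^2=\ell$ and $0\le\varepsilon_e\le1$.

**Claim.** *Every member satisfies $q_eS_e\ge\varepsilon_e^2\,\ell$.*

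Drop the index $e$ and assume $\varepsilon>0$. The number $1-\varepsilon$ is a weighted average of the ratios $\tilde h_k/\beta_k$, so some mode $j$ has $h_j\le(1-\varepsilon)\beta_j$. Since $h_j\ge e^{-\lambda_jt}$, this forces $t>t_0$, and in particular $q>0$.

Let $y_k^*=H_k(2t;N/q)$. We show that every mode satisfies

$$y_k^*\le\beta_k\tilde h_k+\frac q\varepsilon\,(y_k-\tilde h_k^2).\tag{12}$$

*Case $h_k\le\beta_k$.* Here (12) follows from (3), because $h_k^2\le\beta_kh_k$ and $\varepsilon\le1$.

*Case $h_k>\beta_k$.* We have $h_k^{1/\lambda_k}>e^{-t_0}>h_j^{1/\lambda_j}$. By (5), $\lambda_k>\lambda_j$, and therefore

$$y_k\le h_k\le h_j\le1-\varepsilon.$$

Since $t>t_0$, we have $y_k^\infty\le\beta_k^2<y_k$. As $q\le1$, inequality (4) remains true when $y_k^\infty$ is replaced by the larger number $\beta_k^2$. Multiplying by $1-\beta_k^2$ gives

$$\frac{y_k^*-\beta_k^2}{1-y_k^*}\le q\,\frac{y_k-\beta_k^2}{1-y_k}\le\frac q\varepsilon\,(y_k-\beta_k^2).$$

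The right side is positive and $0<1-y_k^*\le1$, so (12) follows.

The single model $(N/q,t)$ has compute $C$, so its loss is at least $\ell$. Summing (12) against $u_k^2$ gives $\ell\le(1-\varepsilon)\ell+qS/\varepsilon$. This proves the claim.

Now set $\bar\varepsilon=\sum_ep_e\varepsilon_e$. Projecting onto $\beta$ shows that the first term of (11) is at least $(1-\bar\varepsilon)^2\ell$. By the claim and Cauchy–Schwarz, the second term is at least

$$\ell\sum_{e:\,\varepsilon_e>0}\frac{p_e^2\varepsilon_e^2}{q_e}\ge\bar\varepsilon^2\ell.$$

Hence $\mathcal L_{\rm ens}\ge[(1-\bar\varepsilon)^2+\bar\varepsilon^2]\,\ell\ge\ell/2$. ∎

## C A Two-Scale Model

We prove Theorem 2. Here and in Appendix D we use the continuity theorem (Feller, 1971, XIII.1): if the Laplace transforms of measures on $[0,\infty)$ converge for all $z>0$, the measures converge vaguely. If their densities are decreasing and the limit has a continuous density on $(0,\infty)$, then the densities converge locally uniformly there.

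### C.1 The Mean Field Example

Take two modes, with

$$\lambda_1=\Gamma,\quad u_1^2=U\Gamma,\qquad\lambda_2=1,\quad u_2^2=1.$$

**The limit $\Gamma\to\infty$.** For $N>1$, the root of (2) converges to the positive solution of $(1-\theta)\kappa=z+\theta\kappa/(\kappa+1)$. This is the one-mode equation at width $N-1$, with $z$ replaced by $z/(1-\theta)$. Let $\mu_c$ be the Marchenko–Pastur law with ratio $c$ and mean one. Then $H_2$ converges to

$$J(t;N)=\int e^{-(1-1/N)tx}\,\mu_{1/(N-1)}(dx).$$

Also $\Gamma\hat H_1\to\kappa/z=(1-\theta)^{-1}+\hat J/(N-1)$. These limits hold along convergent sequences of widths too. Thus, locally uniformly in $t>0$ and $N>1$,

$$H_2\to J,\qquad\Gamma H_1\to\frac J{N-1}.\tag{13}$$

**Choice of parameters.** Fix $\eta\in(0,1)$ and take $C\ge5$. Let $N_1$ minimize the positive continuous function

$$V(N)=\frac{J(2C/N;N)}{N-1}\qquad\text{on }[3/2,\,C/\eta].$$

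Set $U=1/V(N_1)$ and $t_1=C/N_1$. The law $\mu_{1/4}$ is supported in $[1/4,9/4]$, so $J(t;5)\le e^{-t/5}$ and $U\ge4e^{2C/25}$. Fix $C$ large enough that $U\ge\max(7,C/\eta^2)$. Then

$$J(2t_1;N_1)=(N_1-1)/U\le\eta.\tag{14}$$

**Single models.** It suffices to take $t=C/N$. There are three ranges.

- If $N>C/\eta$, the slow mode alone contributes at least $e^{-2\eta}$.
- If $3/2\le N\le C/\eta$, the contribution of the fast mode converges uniformly to $UV(N)\ge1$.
- If $N<3/2$, letting $z\downarrow0$ in (2) gives $\sum_k(1-H_k(\infty))\le N$. For $\Gamma\ge1$ we have $H_2\ge H_1$, so $H_2\ge1/4$ at all times. By (9), $\Gamma\,\mathrm{od}(H_1)\ge\theta H_2\ge1/6$. Hence $\Gamma H_1\ge1/7$, and the loss is at least $U/7\ge1$.

Therefore $\liminf_{\Gamma\to\infty}\mathcal L_\star(C)\ge e^{-2\eta}$.

**The ensemble.** For small $s>0$, average the members $(N_1,\,t_1-s)$ and $(N_1/s,\,s^2)$. Their total compute is $C$. Let $\Gamma\to\infty$ and then $s\to0$.

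By (13), the loss of a member first tends to $(1+\frac U{N-1})J(2t;N)$. By (14), the two losses are then at most $1+\eta$ and $1$ in the limit.

In the cross term of (1), the fast mode contributes $O(1/\Gamma)$. The slow mode contributes at most $J(t_1;N_1)\le J(2t_1;N_1)^{1/2}\le\sqrt\eta$ in the limit. The limiting ensemble loss is thus at most $(2+\eta+2\sqrt\eta)/4$. Taking $\eta$ small proves the DMFT statement.

### C.2 Passage to Finite Gaussian Models

Given any finite spectrum, repeat each mode $n$ times, with squared target coefficient $u_k^2/n$. By symmetry, the diagonal of $\mathbb Ee^{-tK}$ is constant on each block.

Suppose $N_n/n\to N\in(0,\infty)$. By the generalized Marchenko–Pastur theorem (Ledoit and Péché, 2011), the average diagonal entry of $(z+K)^{-1}$ over block $k$ converges to $\hat H_k(z)$ of (2). The corresponding spectral measures converge weakly. So the exact transfer functions converge to those of (2) along convergent sequences of times, and the loss of any fixed ensemble converges.

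The frontier at budget $nC$ also converges to $\mathcal L_\star(C)$. The upper bound follows from pointwise convergence. For the lower bound, take near-minimizers and pass to a subsequence with $N_n/n\to N\in[0,\infty]$. The case $0<N<\infty$ has been covered. If $N=0$, then $K$ has rank $o(n)$. If $N=\infty$, then $t_n\to0$. In both cases the loss tends to $\sum_ku_k^2\ge\mathcal L_\star(C)$.

Apply this to the example, with widths $\lfloor nN_e\rfloor$ and $n$ large. ∎

## D Power-Law Prefactors

We prove Theorem 3. Put $\alpha=(a-1)/b>1$, $\gamma=1/b$, $W=\sum_k(w_k^\star)^2<\infty$ and $g(t)=\sum_k\lambda_ke^{-\lambda_kt}$. Note that $m\ge\theta g$. Comparison of sums with integrals gives

$$\mathcal L_\infty(t)\sim c_1t^{-\alpha},\qquad Wt\,g(2t)\sim c_2t^\gamma,$$

with $c_1,c_2>0$. Let $t_C$ minimize $c_1t^{-\alpha}+c_2t^\gamma/C$, and let $\ell$ be the minimum. Then $t_C\propto C^{b/a}$ and $\ell\propto C^{-(a-1)/a}$. At $t_C$ the two terms equal $\ell/a$ and $v:=(1-1/a)\ell$. Define

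$$Q(s,s')=\frac1a\Big(\frac{s+s'}2\Big)^{-\alpha}+\Big(1-\frac1a\Big)(ss')^{\gamma/2}.$$

### D.1 Finite Width Corrections

Let $D_k(\tau)=H_k(\tau)-e^{-\lambda_k\tau}$. The function $f*f_0$ in (6) has mass at most one. By monotonicity,

$$(f*f_0)(r)\le f(r/2)+f_0(r/2)\le8H_k(r/4)/r.$$

Its mass on $[0,\tau]$ is at least $(1-H_k(\tau/2))^2$. So for every $\delta\in(0,1)$,

$$m(\tau)\big(1-H_k(\tau/2)\big)^2\le\lambda_kD_k(\tau)\le m((1-\delta)\tau)+\frac{8H_k(\delta\tau/4)}{\delta\tau}\int_0^\tau m.\tag{15}$$

Consider a member with $t/t_C\to s\in(0,\infty)$ and $Nt/C\to q\in(0,1]$. At $z=x/t$, for fixed $x>0$,

$$\theta\hat g(z)\asymp\theta t^\gamma\asymp C^{(b+1)/a-1}\to0.$$

Equation (2) then gives $\kappa/z\to1$ and $\hat m(z)=\theta(\kappa/z)\hat g(\kappa)\sim\theta\hat g(z)$. By the continuity theorem, $m(ct)\sim\theta g(ct)\asymp\ell$ for each $c>0$, and $\int_0^{2t}m=O(t\ell)$. For fixed $k$ we have $z\hat H_k(z)\to0$, so $H_k(ct)\to0$.

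By (15), $\lambda_kD_k(t)$ and $\lambda_kD_k(2t)$ are $O(\ell)$ uniformly in $k$. Letting $\delta\downarrow0$ also shows $\lambda_kD_k(2t)\sim\theta g(2t)$ for fixed $k$. Dominated convergence against $(w_k^\star)^2$ gives, for any two such members,

$$\sum_ku_k^2D_k(2t)\sim \frac{vs^\gamma}q,\qquad\sum_ku_k^2D_k(t;N)H_k(t';N')=o(\ell).$$

Take a fixed number of such members, with fixed positive weights and compute shares $q_e\propto p_es_e^{\gamma/2}$ summing to one. Then (1) yields

$$\mathcal L_{\rm ens}/\ell\to\sum_{e,e'}p_ep_{e'}Q(s_e,s_{e'}).\tag{16}$$

### D.2 The Frontier and Its Improvement

Consider single models with $Nt=C$.

- If $t/t_C\to0$, the loss is at least $\mathcal L_\infty(t)\gg\ell$.
- If $t/t_C\to\infty$, then (9) gives $\mathrm{od}(H_1(2t))\ge t\,g(2t)/C\gg\ell$, so again the loss is $\gg\ell$.
- If $t/t_C\to s\in(0,\infty)$, then (16) applies, and $Q(s,s)\ge Q(1,1)=1$.

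Thus $\mathcal L_\star(C)\sim\ell$.

Now $Q(1,0)=2^\alpha/a$. If this is below one, fix $s>0$ with $Q(1,s)<1$. Give weights $1-p$ and $p$ to members with times $t_C$ and $st_C$. The limit in (16) is $1-2p(1-Q(1,s))+O(p^2)$, which is below one for small $p$. This proves part 1.

### D.3 The Converse

Assume $2^\alpha\ge a$. At $s=e^x$, the derivative $\partial_sQ(1,s)$ has the sign of

$$(\alpha+1)\log\frac{1+e^x}2-\Big(1-\frac\gamma2\Big)x.$$

This function is convex, vanishes with positive slope at $x=0$, and tends to $+\infty$ as $x\to-\infty$. So $Q(1,\cdot)$ is minimized at $0$ or at $1$. Hence $Q(1,s)\ge1$ on $[0,\infty]$.

Let $\beta_k=e^{-\lambda_kt_C}$, so that $\|\beta\|^2+v\sim\ell$. For any ensemble of compute at most $C$, with $q_e=N_et_e/C$, inequality (11) and two uses of Cauchy–Schwarz give

$$(\|\beta\|^2+v)\,\mathcal L_{\rm ens}\ge\Big(\sum_ep_eX_e\Big)^2,\qquad X_e=\langle\tilde h_e,\beta\rangle+\sqrt{v\,q_eS_e}.$$

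For each member take $\tilde h_k=h_k$ or $\tilde h_k=e^{-\lambda_kt}$, whichever gives the larger $X$. It suffices to show $\liminf X/\ell\ge1$ along every sequence of members with $Nt\le C$ and $C\to\infty$. After passing to a subsequence, $t/t_C\to s\in[0,\infty]$ and one of two cases holds.

*Some fixed mode $j$ has $h_j\ge c>0$.* By (9), $1-h_k\le\lambda_k/(c\lambda_j)$ for $k\ge j$. Any fixed finite set of modes contributes exponentially little to $\sum_ku_k^2\beta_k$. Hence

$$X\ge\langle h,\beta\rangle\sim\mathcal L_\infty(t_C/2)\sim2^\alpha\ell/a\ge\ell.$$

*Every fixed mode has $h_k\to0$.* Then $t\to\infty$. With $\tilde h_k=e^{-\lambda_kt}$, the lower bound in (15) gives

$$qS\ge\frac{t\,g(2t)}C\sum_k(w_k^\star)^2(1-h_k)^2\sim v\,(t/t_C)^\gamma.$$

Also $\langle\tilde h,\beta\rangle=\mathcal L_\infty((t+t_C)/2)$. So $\liminf X/\ell\ge Q(1,s)\ge1$. ∎

## E Ensembling on a Reused Dataset

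We prove Theorem 4. In whitened coordinates, the design $Z\in\mathbb R^{P\times M}$ is standard Gaussian and the labels are $Y=Zu+\sigma\xi$, with $\xi$ standard Gaussian. The learned coefficients obey

$$\dot c=KZ^\top(Y-Zc)/P,\qquad c(0)=0,$$

and the loss is $\mathbb E|c-u|^2$.

Let $\varrho$ be the reciprocal of a large integer, and let $P$ be a large multiple of $\varrho^{-E}$. Choose

$$N_e=(1-\varrho^e)P,\quad M=N_E,\quad\sigma^2=\varrho^E,\quad u_k^2=1/P,\quad\lambda_k=\delta^k.$$

### E.1 Nested Least Squares Fits

Let $c_k$ be the least squares fit on the first $k$ columns $Z_k$, padded with zeros, and let $c_0=0$. The omitted coordinates and the label noise act as Gaussian noise of variance $s_k^2=\sigma^2+(M-k)/P=1-k/P$.

**Their average is accurate.** Let $j\le k$ and condition on $Z_k$. The first $k$ coordinates of $c_k-u$ are centered. The covariance between the first $j$ coordinates of $c_j$ and those of $c_k$ is $s_k^2(Z_j^\top Z_j)^{-1}$. Therefore

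$$\mathbb E\,(c_j-u)\cdot(c_k-u)=\frac{M-k}P+\frac{s_k^2\,j}{P-j-1}\le s_k^2\,\frac{P-1}{P-j-1}.$$

For $j=N_e$ and $k=N_{e'}$, the bound tends to $\varrho^{e'-e}$ as $P\to\infty$. So the average of $c_{N_1},\dots,c_{N_E}$ has loss at most $1/E+\varrho+o(1)$.

**The path through them is not.** In distribution,

$$|c_k-u|^2=\frac{M-k}P+s_k^2\,\frac{\chi_k^2}{\chi^2_{P-k+1}},\qquad\frac{|Y-Zc_k|^2}P=s_k^2\,\frac{\chi^2_{P-k}}P.$$

By chi-square tail bounds and a union bound, these equal $1-\sigma^2+o(1)$ and $(1-k/P)^2+o(1)$ in probability, uniformly in $k\le M$.

Consecutive training losses differ by $|Z(c_{k+1}-c_k)|^2/P$. Since $M/P<1$ is fixed, the least eigenvalue of $Z^\top Z/P$ is bounded away from zero with high probability. Thus $\max_k|c_{k+1}-c_k|\to0$ in probability. The polygonal path $\Pi$ through $c_0,\dots,c_M$ therefore satisfies

$$\mathbb E\,\mathrm{dist}(u,\Pi)^2\ge1-\varrho^E-o(1).\tag{17}$$

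### E.2 Every Single Model Follows the Path

Fix a large $P$ and let $\delta\to0$. Write $Z^\top Z/P=R^\top R$ with $R$ upper triangular, and put $x=Rc$ and $x_*=Rc_M$. Then $Rc_k$ is the truncation of $x_*$ to its first $k$ coordinates, and

$$\dot x=RKR^\top(x_*-x).$$

Let $r=\min(N,M)$. Take the Cholesky decomposition $A^\top A/N=\sum_{k\le r}l_kl_k^\top$, where $l_k$ is supported on coordinates $\ge k$ and $l_{kk}>0$ almost surely. Then

$$RKR^\top=\sum_{k\le r}\delta^kv_kv_k^\top,\qquad v_k=\delta^{-k/2}R\Lambda^{1/2}l_k\to l_{kk}R\mathbf e_k.$$

The first $k$ limiting vectors span the first $k$ coordinates. By the min–max principle, the $k$th eigenvalue $\omega_k$ is of order $\delta^k$. The terms after the $k$th are $O(\delta^{k+1})$, so the top $k$ eigenspace converges to that coordinate span. Hence the $k$th eigenvector converges, up to sign, to $\mathbf e_k$. Uniformly in $t$,

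$$x(t)=\sum_{k\le r}(1-e^{-t\omega_k})\,x_{*,k}\,\mathbf e_k+o(1).\tag{18}$$

For small $\delta$, at most one of the numbers $t\omega_k$ lies in $[\delta^{1/3},\delta^{-1/3}]$. Therefore $\sup_t\mathrm{dist}(c(t),\Pi)\to0$ almost surely.

The same argument applies if $N\to\infty$ as $\delta\to0$. Indeed, taking $A$ to be the first $N$ rows of one infinite array gives $l_k\to\mathbf e_k$ almost surely. Every sequence of widths has a constant or a divergent subsequence. Fatou's lemma, applied to near-minimizers, now gives

$$\liminf_{\delta\to0}\ \inf_{N,t}\mathcal L(N,t)\ge\mathbb E\,\mathrm{dist}(u,\Pi)^2.$$

By (18), the fully trained member of width $N_e$ tends to $c_{N_e}$ as $\delta\to0$. Training does not increase the training loss, so $|c(t)|\le2|Y|/\sigma_{\min}(Z)$. This bound is square integrable when $P-M$ is large. By dominated convergence, for small $\delta$ and then a large common training time, the ensemble loss is arbitrarily close to that of the average in E.1.

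With (17), the ratio of the ensemble loss to the best single-model loss is at most

$$\frac{1/E+\varrho}{1-\varrho^E}$$

plus an arbitrarily small error. Taking $\varrho$ small completes the proof. ∎
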